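# Subdivision-based activation functions are either splines or superexpressive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activation functions built from subdivision schemes allow a neural network to gain neurons and layers while its outputs stay the same. We ask whether this growth has to continue forever if arbitrary accuracy is required, and we answer the question for every convergent binary scheme that generates first-degree polynomials. If the activation function is a spline, no finite architecture suffices. In every other case, one architecture approximates all continuous functions on a cube, together with as many derivatives as the activation function possesses, and a single hidden layer of fixed width already has infinite VC dimension. The proof shows that a network of fixed size can turn the self-similarity of the activation function into exact periodicity.

## 1. Introduction

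A trained neural network (NN) that turns out to be too small can be enlarged without losing what it has learned. Such *function-preserving* transformations were developed by Chen et al. (2016) and Wei et al. (2016). López-Ureña (2024) based them on subdivision theory. He showed that a neuron can be split if the activation function is *refinable*, and that a layer can be inserted if it *sums the identity*. He then obtained an activation function with both properties from each convergent subdivision scheme that generates first-degree polynomials, with the B-Spline schemes as the main example.

These operations can be repeated indefinitely, in order to bring more functions within reach of the NN. This suggests a question: **can the growth ever stop?** That is, can finitely many operations lead to an architecture to which no further neuron or layer adds any approximation power, and does the answer depend on the scheme?

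Activation functions for which one architecture approximates every continuous function are called *superexpressive* (Yarotsky, 2021). The first one was constructed by Maiorov and Pinkus (1999), who stored a dense family of functions in its graph. Yarotsky (2021) and Shen et al. (2022) gave elementary examples with a built-in periodic function, and Cheng et al. (2026) obtained optimal neuron counts. Li et al. (2026) extended the phenomenon to derivatives, with a width exponential in the input dimension. All these activation functions were designed for the purpose. In the opposite direction, Yarotsky (2021) proved that piecewise Pfaffian functions, which include the usual activation functions, are never superexpressive. Refinable functions have been studied as *targets* of ReLU networks by Daubechies et al. (2023), which is a different problem.

The present work settles the question for the whole class of López-Ureña (2024), whose members are determined by finitely many numbers and are constant outside a bounded interval.

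**Definition 1.** Let $a(z)=\sum_{l=0}^{d+1}a_lz^l$ be a real mask with $a_0a_{d+1}\neq0$. Let $\phi$ be a continuous function that vanishes outside $(0,d+1)$ and fulfils, for some $\gamma\in\mathbb R$,
$$
\phi(t)=\sum_{l=0}^{d+1}a_l\phi(2t-l),\qquad \sum_{l\in\mathbb Z}\phi(t-l)=1,\qquad \sum_{l\in\mathbb Z}l\,\phi(t-l)=t-\gamma. \tag{1}
$$
We call $\sigma(t)=-\frac12+\sum_{l\ge0}\phi(t+\frac d2-l)$ a *subdivision-based activation function*.

Note that $\sigma(t)=-\frac12$ for $t\le-\frac d2$ and $\sigma(t)=\frac12$ for $t\ge\frac d2$. The case $\gamma=\frac{d+1}2$ is that of Theorem 13 of López-Ureña (2024). By a *spline* we mean a piecewise polynomial with finitely many pieces.

**Definition 2.** We denote by $\mathcal N_m(L,W)$ the set of functions $\mathbb R^m\to\mathbb R$ computed by multilayer perceptrons with $L$ hidden layers of $W$ neurons, activation function $\sigma$ and an affine output layer. Its VC dimension is that of the sets $\{F>0\}$, $F\in\mathcal N_m(L,W)$.

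**Theorem 3.** *Let $\sigma$ be a subdivision-based activation function. If $\sigma$ is a spline, then every $\mathcal N_m(L,W)$ has finite VC dimension and none is dense in $C([0,1]^m)$. If $\sigma$ is not a spline, the following statements hold.*

*(a) For some $W$, the class $\mathcal N_1(1,W)$ has infinite VC dimension.*

*(b) For some $W$, the class $\mathcal N_1(4d,W)$ is dense in $C([0,1])$, and $\mathcal N_m(8d,\,m(2m+1)W)$ is dense in $C([0,1]^m)$ for every $m$.*

*(c) If $\sigma\in C^s$ with $s\ge1$, there is a constant $C$ such that, for every $m$, some $\mathcal N_m(L,W)$ with $L\le C\log(m+1)$ and $W\le Cm^{s+1}$ is dense in $C^s([0,1]^m)$.*

The statement about splines is known, and the contribution is that splines are the only exception. Parts (a) and (b) require neither differentiability nor monotonicity. In (c), the width is polynomial in $m$, whereas the bounds of Li et al. (2026) for their activation functions contain the factor $4^m$.

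As an illustration, take $d\ge3$, $0<\omega<\frac12$ and
$$
a(z)=2^{2-d}(1+z)^{d-1}\big(\omega+(1-2\omega)z+\omega z^2\big). \tag{2}
$$
Each resulting $\sigma$ is odd, non-decreasing and $C^{d-2}$. The value $\omega=\frac14$ gives the spline activation function of degree $d$. Every $\omega$ that is not a power of $\frac12$ gives a superexpressive one (Remark 9).

The proof rests on three observations. First, one hidden layer of fixed width produces a wave with arbitrarily many teeth of the same shape, whose heights depend on the binary digits of their positions. Second, a further layer can multiply a signal by one of these heights. Third, the heights satisfy a determinant identity, so a fixed number of such multiplications makes them all equal to one. The result is an exactly periodic function.

Section 2 derives the approximation results from three properties of $\sigma$. Section 3 treats splines and proves that all other subdivision-based activation functions have those properties. Section 4 contains conclusions and open questions.

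## 2. Approximating with a neural network of fixed size

A family of functions, each with a compact domain, is *realizable with $L$ layers* if there is one $W$ such that every member coincides on its domain with an element of $\mathcal N_m(L,W)$. The first property that we need is the following.

**(P1)** There are $D\ge0$, $\kappa\in\mathbb R$ and a continuous function $h$ with $h(t)=0$ for $t\le0$ and $h(t)=t-\kappa$ for $t\ge D$. On each half-line $(-\infty,R]$, $h$ is a finite linear combination of translates of $\sigma$ and a constant.

Hence, we may use neurons with activation function $h$ whenever their arguments are bounded uniformly over the family. An example is the *gate*
$$
\Gamma_\varepsilon(\chi,y)=\varepsilon^{-1}\big[h\big((D+2)\chi-1+\varepsilon y\big)-h\big((D+2)\chi-1\big)\big].
$$
It takes one layer when $\chi$ is uniformly bounded and $|\varepsilon y|\le1$, and then
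$$
\Gamma_\varepsilon(0,y)=0,\qquad \Gamma_\varepsilon(1,y)=y,\qquad \Gamma_\varepsilon(\chi,0)=0. \tag{3}
$$
By the second identity, a signal can be carried unchanged through a layer. Thus, realizable families can be composed, and a bounded number of them can be added or run in parallel.

For $\delta\in\{2^{-1},2^{-2},\dots\}$, let $\rho_\delta(t)=\delta h(t/\delta+\kappa)$. This function equals $t_+=\max\{t,0\}$ for $|t|\ge\delta(D+|\kappa|)$. Given a continuous piecewise linear function $P=\sum_i\alpha_i(\cdot-t_i)_+$ with compact support in $(0,1)$, we define
$$
P^\delta=\sum_i\alpha_i\,\rho_\delta(\cdot-t_i).
$$
It differs from $P$ only within distance $\delta(D+|\kappa|)$ of the knots. For small $\delta$ it has compact support in $(0,1)$, and we then call it a *tooth*. The other two properties are these.

**(P2)** There is $L$ such that, for every $P$ and every sufficiently small $\delta$, the restrictions of $\sum_{j\in\mathbb Z}P^\delta(t-j)$ to compact intervals are realizable with $L$ layers.

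**(P3)** Some NN $g$ with one hidden layer is not a polynomial on any subinterval of $(0,1)$.

In this section, (P1)–(P3) are assumed. Write $\{t\}=t-\lfloor t\rfloor$. By (P2), we can fix $1$-periodic functions $S$ and $X$, realizable with $L$ layers on compact intervals, such that
$$
S(t)=\{t\}-\tfrac12\ \text{ if }\{t\}\in[\tfrac18,\tfrac78],\qquad
X(t)=\begin{cases}1,&\{t\}\in[\frac38,\frac58],\\[2pt] 0,&\{t\}\notin(\frac18,\frac78).\end{cases}
$$
The function $E(t)=t-\frac12-S(t)$ equals $\lfloor t\rfloor$ whenever $\{t\}\in[\frac18,\frac78]$.

### 2.1. Approximating continuous functions by storing their values

We follow the strategy of Yarotsky (2021) and Shen et al. (2022): the index of a cell is computed, and a value is retrieved by means of an irrational winding. Since $g$ is only continuous, a category argument replaces their use of analyticity.

**Lemma 4.** *Given $K\ge1$, $\theta_0,\dots,\theta_K\in\mathbb R$ and $\eta>0$, there is a function $V(u)=w\,g(\alpha u+\beta)$ such that $\operatorname{dist}(V(k)-\theta_k,\mathbb Z)<\eta$ for $k=0,\dots,K$.*

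*Proof.* Let $\Omega=\{(\alpha,\beta):\alpha,\beta>0,\ K\alpha+\beta<1\}$, and take integers $n_0,\dots,n_K$ with some $n_j\ne0$. Suppose that $\sum_kn_kg(\alpha k+\beta)$ vanishes on an open subset of $\Omega$. Applying $\prod_{k\ne j}(\partial_\alpha-k\partial_\beta)$ in the sense of distributions removes all terms except the $j$-th. This gives $g^{(K)}=0$ on an interval, contrary to (P3).

Each of these countably many sums therefore has a closed, nowhere dense zero set. By Baire's theorem, the numbers $g(\alpha k+\beta)$ are linearly independent over $\mathbb Q$ for some $(\alpha,\beta)\in\Omega$. Kronecker's theorem then provides $w$. ∎

**Theorem 5.** *For some $W$, the class $\mathcal N_1(2L+2,W)$ is dense in $C([0,1])$, and $\mathcal N_m(4L+4,\,m(2m+1)W)$ is dense in $C([0,1]^m)$ for every $m$.*

*Proof.* Let $f\in C([0,1])$ and $\eta>0$. By scaling, assume that $|f|\le\frac14$. Choose $K$ so that $f$ varies by less than $\eta$ on intervals of length $1/K$. Lemma 4 with $\theta_k=\frac12+f(k/K)$ gives $V$ such that $|S(V(k))-f(k/K)|<\eta$ for $0\le k\le K$. For $t\in[0,K]$, define
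$$
F_0(t)=S(V(E(t))),\qquad F_1(t)=F_0(t+\tfrac12),\qquad F=F_1+\Gamma_\varepsilon(X,\,F_0-F_1),
$$
with the fixed value $\varepsilon=1/(2\|S\|_\infty)$. These functions $F$ are realizable with $L+1+L+1$ layers.

The value $F_0(t)$ is within $2\eta$ of $f(t/K)$ if $\{t\}\in[\frac18,\frac78]$, and so is $F_1(t)$ if $\{t\}\notin(\frac38,\frac58)$. By (3), we have $F=F_0$ when $\{t\}\in[\frac38,\frac58]$, and $F=F_1$ when $\{t\}\notin(\frac18,\frac78)$. At the remaining points both estimates apply, so $|F_0-F_1|\le4\eta$. Consequently,
$$
|F(t)-f(t/K)|\le2\eta+\varepsilon^{-1}\omega_h(4\varepsilon\eta),\qquad t\in[0,K],
$$
where $\omega_h$ is the modulus of continuity of $h$. The bound tends to zero with $\eta$, which proves the first claim.

By the theorem of Kolmogorov (1957), every $f\in C([0,1]^m)$ has the form $\sum_{j=1}^{2m+1}f_j\big(\sum_{i=1}^mf_{ij}(x_i)\big)$ with continuous univariate functions. We first approximate the $f_j$ on the ranges of their arguments. Their approximants are uniformly continuous on $\mathbb R$, so it remains to approximate the $f_{ij}$ accurately enough. ∎

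### 2.2. Approximating derivatives by multiplying signals

Now let $\sigma\in C^s$ with $s\ge1$. Then $h$, the teeth and all NNs are $C^s$.

**Lemma 6.** *There is a class $\mathcal N_2(L',W')$ that approximates $(x,y)\mapsto xy$ arbitrarily well in the $C^s$ norm on every compact rectangle.*

*Proof.* By polarization and affine changes of variable, it suffices to approximate $u^2$ on $[0,1]$. If $s\ge2$, take $t_0$ with $\sigma''(t_0)\ne0$. Then
$$
\varepsilon^{-2}[\sigma(t_0+\varepsilon u)+\sigma(t_0-\varepsilon u)-2\sigma(t_0)]\longrightarrow\sigma''(t_0)u^2\quad\text{in }C^s\text{ as }\varepsilon\to0 .
$$

Let $s=1$, and let $P$ be the hat function of height one with knots $\frac14,\frac12,\frac34$. Fix a small $\delta$, so that $\psi=P^\delta$ has compact support in $(\frac18,\frac78)$, and let $\Psi=\sum_j\psi(\cdot-j)$. Consider
$$
I(t)=\sum_{l\in\mathbb Z}(l/4)^2\,\psi(t+\tfrac12-l/4).
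$$
With $P$ in place of $\psi$, this is the piecewise linear interpolant of $t^2$ on $\frac14\mathbb Z$. Replacing $P$ by $\psi$ adds $\frac12\sum_l(\rho_\delta-(\cdot)_+)(t-l/4)$. Hence $I(t)-t^2$ is a periodic $C^1$ function, and $K^{-2}I(Ku)\to u^2$ in $C^1([0,1])$ as $K\to\infty$.

We split the sum defining $I$ according to $l$ modulo $4$. It then suffices to approximate, with a fixed architecture, any function $\sum_{k=0}^Ky_k\psi(t-k)$ in $C^1([0,K+1])$, and we may assume $|y_k|\le1$. For small $\delta$, the continuous function $\Psi'$ takes the values $\pm4$. By Lemma 4, we can therefore make each $\Psi'(V(k))$ arbitrarily close to $y_k$. Put
$$
F_\varepsilon(t)=\varepsilon^{-1}\big[\Psi\big(V(E(t))+\varepsilon\Psi(t)\big)-\Psi\big(V(E(t))\big)\big].
$$
This function vanishes wherever $\Psi$ does, and $V(E(t))=V(k)$ on $[k+\frac18,k+\frac78]$. Thus $F_\varepsilon\to\sum_k\Psi'(V(k))\psi(\cdot-k)$ in $C^1$ as $\varepsilon\to0$. ∎

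**Theorem 7.** *Statement (c) of Theorem 3 holds.*

*Proof.* We use exact products in the construction. At the end they are replaced by the NNs of Lemma 6, which changes the result arbitrarily little because composition is continuous in the $C^s$ norm. Since polynomials are dense in $C^s([0,1]^m)$, let the target $f$ be a polynomial.

Let $\eta=1/(8m+8)$ and define
$$
E_\eta(t)=X(t)E(t)+(1-X(t))\Big[E(t+\tfrac12)-\tfrac12+\sigma\big(\tfrac d{2\eta}S(t+\tfrac12)\big)\Big].
$$
Where $X(t)\neq1$, the number $E(t+\frac12)$ is the integer nearest to $t$, and $S(t+\frac12)=t-E(t+\frac12)$. It follows that $E_\eta(t)=\lfloor t\rfloor$ whenever $\operatorname{dist}(t,\mathbb Z)\ge\eta$. The periodic function
$$
Z(t)=1-E_\eta(t+3\eta)+E_\eta(t-3\eta)
$$
equals $0$ if $\operatorname{dist}(t,\mathbb Z)\le2\eta$ and $1$ if $\operatorname{dist}(t,\mathbb Z)\ge4\eta$. Both functions are computed with a size independent of $m$.

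For $K\in\mathbb N$ and $j=0,\dots,m$, set $t_{ij}=Kx_i+j/(m+1)$ and
$$
\chi_j=\prod_{i=1}^mZ(t_{ij}),\qquad \pi_j=\chi_j\prod_{l<j}(1-\chi_l),\qquad n_j=\sum_{i=1}^m(K+1)^{i-1}E_\eta(t_{ij}).
$$
For each $i$, at most one $j$ has $Z(t_{ij})\ne1$. Thus some $\chi_j$ equals $1$ at each point, and $\sum_j\pi_j=1$. The derivatives of order $p\le s$ of $\pi_j$ are $O(K^p)$. Near the support of $\pi_j$, the function $n_j$ is a locally constant non-negative integer that identifies the cell $(\lfloor t_{ij}\rfloor)_i$ of the $j$-th grid.

For each cell that meets the cube, take the Taylor polynomial of degree $s$ of $f$ at a point of the intersection, and expand it in the monomials $x^{\mathbf i}$, $|\mathbf i|\le s$. By Lemma 4, its coefficient of $x^{\mathbf i}$ is given for all cells, with any prescribed accuracy, by a function $\lambda S(V_{j,\mathbf i}(n_j))$, where $\lambda$ is a large constant. Define
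$$
F=\sum_{j=0}^m\pi_j\sum_{|\mathbf i|\le s}\lambda S\big(V_{j,\mathbf i}(n_j)\big)\,x^{\mathbf i}.
$$
On each cell, the derivatives of order $p$ of the Taylor remainder are $O(K^{p-s-1})$. By Leibniz's rule, $\|F-f\|_{C^s}=O(1/K)$ if the coefficients are retrieved accurately enough.

The formula consists of $O(m^{s+1})$ blocks of bounded size. Evaluating the products by binary trees gives $O(\log(m+1))$ layers of width $O(m^{s+1})$. ∎

## 3. Activation functions that allow the growth to stop

### 3.1. Spline activation functions

**Proposition 8.** *If $\sigma$ is a spline, then $\mathcal N_m(L,W)$ has finite VC dimension and is not dense in $C([0,1]^m)$.*

*Proof.* Architectures with piecewise polynomial activation functions have finite VC dimension (Goldberg and Jerrum, 1995). By induction on the layers, the restriction of any $F\in\mathcal N_m(L,W)$ to a line is a spline whose degree and number of pieces are bounded in terms of $\sigma$, $L$ and $W$. Its number of sign changes is therefore bounded. So $\sin(n\pi x_1)$ cannot be approximated with error less than $1$ when $n$ is large. ∎

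**Remark 9.** Compactly supported refinable splines were classified by Lawton et al. (1995), but a simple test is often enough. If $\sigma$ is a spline, so is $\phi(t)=\sigma(t-\frac d2)-\sigma(t-\frac d2-1)$. By (1), the support of $\phi$ starts at $0$, and $\phi(t)=a_0\phi(2t)$ near $0$. Applied to the first polynomial piece, this forces $a_0$ to be a power of $\frac12$.

In (2), $a_0=2^{2-d}\omega$. The scheme with mask $\omega+(1-2\omega)z+\omega z^2$ has norm $\max\{2\omega,1-2\omega\}<1$, so (2) converges and $\phi\in C^{d-2}$ (Dyn and Levin, 2002). The factor $(1+z)^2$ and the symmetry of the mask give (1) with $\gamma=\frac{d+1}2$. Oddness and monotonicity follow from Theorem 13 of López-Ureña (2024).

### 3.2. Reducing the subdivision scheme

Let $Tf=f(\cdot-1)$, and let $[f]_j$ denote the coefficient of $z^j$ in a polynomial $f$. If $r$ is a polynomial with $r(0)\ne0$, then $r(T)$ is invertible on the functions that vanish on $(-\infty,0]$. The inverse is given by the power series of $1/r$, which is a finite sum on each half-line $(-\infty,R]$.

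The next lemma adapts a factorization due to Ron (1990) and Jia and Wang (1993).

**Lemma 10.** *Property (P1) holds with an integer $0\le D\le d-1$. Moreover, $\sigma$ is a finite linear combination of translates of $h$ and a constant, and*
$$
2h(t/2)=(q(T)h)(t), \tag{4}
$$
*where $q$ is a real polynomial of degree $D$ such that $q(z)$ and $q(-z)$ are coprime.*

*Proof.* Write $\phi=r(T)\varphi$, where $\varphi$ is real, continuous and compactly supported, and $r$ is a real polynomial with $r(0)\ne0$. Comparing the ends of the supports shows that $\operatorname{supp}\varphi\subset[0,d+1-\deg r]$, so we can choose $r$ of maximal degree. Let $\hat\phi(\xi)=\int\phi(t)e^{-i\xi t}dt$. Since $\hat\phi(0)=1$, we may assume that $r(1)=1$.

We claim that $\hat\varphi$ does not vanish on any coset $\xi+2\pi\mathbb Z$ with $\xi\in\mathbb C$. Otherwise, Poisson summation gives $\sum_{l\in\mathbb Z}\zeta^{-l}T^l\varphi=0$ for $\zeta=e^{-i\xi}$. Then $\varphi_1=\sum_{l\ge0}\zeta^{-l}T^l\varphi$ is compactly supported and $\varphi=(1-T/\zeta)\varphi_1$. If $\zeta$ is real, this contradicts the maximality of $r$. If it is not, $\hat\varphi_1$ vanishes on $-\bar\xi+2\pi\mathbb Z$. We can then also remove the factor $1-T/\bar\zeta$, and we reach the same contradiction.

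With $z=e^{-i\xi}$, the refinement equation becomes
$$
2\hat\varphi(2\xi)=\tilde a(z)\hat\varphi(\xi),\qquad \tilde a(z)=a(z)r(z)/r(z^2).
$$
A pole of $\tilde a$, or a pair of zeros $\pm z$, would make $\hat\varphi$ vanish on a coset. Hence $\tilde a$ is a polynomial of degree $d+1-\deg r$ without such pairs, and $\tilde a(0)=a_0\ne0$.

By (1) and Poisson summation, $\hat\phi$ has a zero of order at least two at every point of $2\pi\mathbb Z\setminus\{0\}$, and so does $\hat\varphi$. Since $\hat\varphi(\pi+2\pi j)\ne0$ for some $j$, we obtain $\tilde a(z)=\frac12(1+z)^2q(z)$. Here $D=\deg q=d-1-\deg r$, and $q(z)$ and $q(-z)$ are coprime.

Define $h=(1-T)^{-2}\varphi=\sum_{l\ge0}(l+1)T^l\varphi$, which vanishes on $(-\infty,0]$. As $\operatorname{supp}\varphi\subset[0,D+2]$, the sum may be extended to all $l\in\mathbb Z$ when $t\ge D$. Poisson summation then gives $h(t)=t-\kappa$ for a constant $\kappa$.

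The equation $\varphi(\cdot/2)=\tilde a(T)\varphi$ reads $(1-T^2)^2[h(\cdot/2)]=\frac12(1-T^2)^2q(T)h$, which yields (4). Finally, $\sigma(\cdot-\frac d2)+\frac12=r(T)(1-T)h$, and this relation can be inverted. ∎

**From now on, $\sigma$ is not a spline.** Then $h$ is not a spline either, so $D\ge1$. Iterating (4), we get
$$
2^nh(2^{-n}t)=(q_n(T)h)(t),\qquad q_n(z)=\prod_{j=0}^{n-1}q(z^{2^j}). \tag{5}
$$

We use a polynomial form of the matrix products of Micchelli and Prautzsch (1989) and Daubechies and Lagarias (1992). For a real polynomial $f$ and $0\le k<2^n$, define
$$
M_{n,k}f=\sum_{i\ge0}[q_nf]_{k+2^ni}\,z^i .
$$
From $q_{n+n'}(z)=q_n(z)q_{n'}(z^{2^n})$ we obtain
$$
M_{n+n',\,k+2^nk'}=M_{n',k'}M_{n,k}. \tag{6}
$$
Thus $M_{n,k}$ is the product of $M_0:=M_{1,0}$ and $M_1:=M_{1,1}$ prescribed by the $n$ binary digits of $k$.

Let $\mathcal P$ be the space of real polynomials of degree less than $D$. Both $M_0$ and $M_1$ map $\mathcal P$ into itself. If one of them annihilates $f\in\mathcal P$, then $q(z)f(z)=\pm q(-z)f(-z)$. So $q(-z)$ divides $f$, and $f=0$. Therefore, **every $M_{n,k}$ is invertible on $\mathcal P$.**

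**Lemma 11.** *(a) For each real polynomial $c\ne0$, there are $n_0,k_0$ such that $M_{n_0,k_0}c\in\mathcal P\setminus\{0\}$.*

*(b) Property (P3) holds.*

*Proof.* (a) Let $e=\deg c$. Since $\deg(q_nc)=e+D(2^n-1)$, we have $M_{n,k}c\in\mathcal P$ for $e\le k<2^n$. Suppose that all these polynomials vanish, for all $n$. By (5),
$$
\sum_l[c]_l\,h(t-2^{-n}l)=2^{-n}\sum_j[q_nc]_j\,h(2^nt-j),
$$
and only indices with $(j\bmod2^n)<e$ occur on the right. For large $n$, this function is therefore affine on $[i+2^{-n}(e+D),\,i+1]$ for each $i\in\mathbb Z$. Given $\theta\in C_c^\infty(i,i+1)$, it follows for large $n$ that
$$
\sum_l[c]_l\int h(t)\,\theta''(t+2^{-n}l)\,dt=0 .
$$
Let $p\ge0$ be the least integer with $\sum_l[c]_l\,l^p\ne0$. Multiplying by $2^{np}$ and letting $n\to\infty$ gives $\int h\,\theta^{(p+2)}=0$. Hence $h$ is a polynomial on each interval $(i,i+1)$, so it is a spline. This is a contradiction.

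(b) For $x\in[0,1]$, let $H(x)=\sum_{i=0}^{D-1}h(x+i)z^i\in\mathcal P$. By (5),
$$
2^nh\big(i+2^{-n}(k+x)\big)=\sum_{l\in\mathbb Z}[q_n]_{k+2^ni-l}\,h(x+l).
$$
The terms with $l<0$ vanish, and those with $l\ge D$ are affine in $x$. Thus $2^nH(2^{-n}(k+x))-M_{n,k}H(x)$ is affine in $x$. If $H$ were polynomial on a dyadic interval, the invertibility of $M_{n,k}$ would make it polynomial on $[0,1]$, and $h$ would be a spline.

So, for each dyadic interval, the linear forms $\ell$ on $\mathcal P$ such that $\ell\circ H$ is a polynomial on that interval form a proper subspace. Choose $\ell$ outside these countably many subspaces. By (P1), $\ell\circ H$ coincides on $[0,1]$ with a NN with one hidden layer. ∎

### 3.3. Turning self-similarity into periodicity

We first produce waves whose teeth have unequal heights. The polynomial $c$ below comes from Graeffe's root-squaring process.

**Lemma 12.** *For each $\delta=2^{-\nu}$ there is a real polynomial $c\ne0$ such that every tooth $\psi=P^\delta$ has the following properties.*

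*(a) For each $R>0$, the functions*
$$
G_n(t)=\sum_k[q_nc]_k\,\psi(t-k),\qquad |t|\le2^nR,\quad n\in\mathbb N,
$$
*are realizable with one layer.*

*(b) For each $K$ there are nonzero numbers $B_0,\dots,B_{K-1}$, depending on $K$, such that the functions $\sum_{k<K}B_k\psi(t-k)$ on $[0,K]$, $K\in\mathbb N$, are realizable with one layer.*

*Proof.* (a) The product of $q_\nu(\zeta z)$ over all $2^\nu$-th roots of unity $\zeta$ is a real polynomial in $z^{2^\nu}$, and it is a multiple of $q_\nu$. We write it as $c(z^{2^\nu})=\mu(z)q_\nu(z)$. Apply $\mu(T)$ to (5) with $n=\nu$, and evaluate at $t/\delta$. This gives
$$
\sum_j[\mu]_j\,h(t-\delta j)=\sum_l[c]_l\,\delta\,h\big((t-l)/\delta\big).
$$
Since $\psi$ is a linear combination of translates of $h(\cdot/\delta)$, we obtain a finite expansion $c(T)\psi=\sum_i\beta_ih(\cdot-\tau_i)$. Applying $q_n(T)$ and using (5) again,
$$
G_n(t)=2^n\sum_i\beta_i\,h\big(2^{-n}(t-\tau_i)\big).
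$$
The number of terms does not depend on $n$, and the arguments of $h$ are uniformly bounded.

(b) Take $n_0,k_0$ from Lemma 11(a), and $n$ with $2^n\ge K+2^{n_0}$. For $0\le k<K$, choose $0\le j<2^{n_0}$ with $k+j\equiv k_0\pmod{2^{n_0}}$. By (6) and invertibility, $M_{n,k+j}c\in\mathcal P\setminus\{0\}$. Hence the numbers
$$
[q_nc]_{k+j+2^ni},\qquad 0\le j<2^{n_0},\quad 0\le i<D,
$$
are not all zero. They are the heights, on $[k,k+1]$, of the $2^{n_0}D$ waves $G_n(t+j+2^ni)$. A generic linear combination of these waves has a nonzero height on each of the $K$ cells. ∎

The central step is to remove the heights. No product of two general signals is used, since it is not available in advance when $\sigma$ is merely continuous.

**Theorem 13.** *Property (P2) holds with $L=2D+1$.*

*Proof.* Given $P$, choose a compact interval $J\subset(0,1)$, symmetric about $\frac12$, whose interior contains the support of $P$. For every sufficiently small $\delta$, the tooth $\psi=P^\delta$ is supported in $J$, and there is a tooth $\psi_1=P_1^\delta$ with slope $1$ on a neighbourhood of $J$. Fix such a $\delta$ and the corresponding polynomial $c$ of Lemma 12. For large $n$, write
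$$
A_k=[q_nc]_k,\qquad G=\sum_kA_k\psi(\cdot-k),\qquad G^*=\sum_kA_k\psi_1(\cdot-k).
$$
We work on $0\le t\le2^n$. Below, "bounded" means bounded independently of $n$.

*Step 1: multiplying by a height.* Let $y(t)$ be a continuous signal that vanishes when $\{t\}\notin J$, and let $j$ be an integer with $2^{-n}|j|$ bounded. For sufficiently small $\varepsilon>0$,
$$
\begin{aligned}
\varepsilon^{-1}\big[G^*(j+t+\varepsilon y)-G^*(j+t)\big]&=A_{j+\lfloor t\rfloor}\,y,\\
\varepsilon^{-1}\big[G^*(j+1-t+\varepsilon y)-G^*(j+1-t)\big]&=A_{j-\lfloor t\rfloor}\,y .
\end{aligned} \tag{7}
$$
Indeed, all expressions vanish if $\{t\}\notin J$. Otherwise, the two arguments of $G^*$ lie in an interval on which it is affine with the indicated slope. By Lemma 12(a), each operation in (7) takes one layer of bounded width. Its output again vanishes when $\{t\}\notin J$, so the operation can be repeated.

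*Step 2: an identity for the heights.* Take $v=M_{n_0,k_0}c\in\mathcal P\setminus\{0\}$ from Lemma 11(a), and let
$$
U_i=\operatorname{span}\{M_{i,k}v:0\le k<2^i\}\subset\mathcal P .
$$
We have $U_{i+1}=M_0U_i+M_1U_i$, and $M_0,M_1$ are injective on $\mathcal P$. So $\dim U_i$ is non-decreasing, and it equals a constant $p$, with $1\le p\le D$, for all $i\ge i_0$. For these $i$, both $M_0$ and $M_1$ are isomorphisms from $U_i$ onto $U_{i+1}$.

Put $n_1=n_0+i_0$, $N=2^{n_1}$ and $n'=n-n_1$. By (6), $U_{i_0}$ has a basis of the form $v_l=M_{n_1,k_l}c$, $l=1,\dots,p$. Fix any bases of the spaces $U_i$, $i>i_0$, and let $\Delta_{i,0},\Delta_{i,1}\ne0$ be the determinants of $M_0,M_1:U_i\to U_{i+1}$.

For $0\le k<2^{n'}$, the integers $k$ and $\bar k=2^{n'}-1-k$ have opposite binary digits. Regarding $M_{n',k}$ and $M_{n',\bar k}$ as maps from $U_{i_0}$ to $U_{i_0+n'}$, we conclude that
$$
\det M_{n',k}\cdot\det M_{n',\bar k}=\prod_{i=i_0}^{i_0+n'-1}\Delta_{i,0}\Delta_{i,1}. \tag{8}
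$$
The right-hand side is nonzero and does not depend on $k$.

By (6), the coefficients of $M_{n',k}v_l$ and $M_{n',\bar k}v_l$ are, respectively,
$$
A_{k_l+2^ni+Nk}\qquad\text{and}\qquad A_{k_l+2^ni+2^n-N-Nk},\qquad 0\le i<D .
$$
The entries of the two matrices in (8) are linear combinations of these numbers, with weights independent of $k$. Expanding (8) and dividing by its right-hand side, we obtain a polynomial $Q$ such that
$$
Q\big((A_{j+Nk})_j,\,(A_{j'-Nk})_{j'}\big)=1,\qquad 0\le k<2^{n'}. \tag{9}
$$
Here $j$ and $j'$ each run over $pD$ integers of size at most $(D+1)2^n$. The polynomial $Q$ has a bounded number of monomials, each with $p$ factors of the first kind and $p$ of the second.

*Step 3: removing the heights.* For each monomial of $Q$, start from $G(j+t)=A_{j+\lfloor t\rfloor}\psi(\{t\})$ and apply (7) $2p-1$ times. Adding the results, $2p$ layers of bounded width compute
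$$
Y(t)=Q\big((A_{j+\lfloor t\rfloor})_j,\,(A_{j'-\lfloor t\rfloor})_{j'}\big)\,\psi(\{t\}).
$$
This function vanishes when $\{t\}\notin J$. By (9), it equals $\psi(\{t\})$ whenever $N$ divides $\lfloor t\rfloor$.

*Step 4: discarding the other cells.* Choose a tooth $\psi_2$, possibly with a smaller $\delta$, that equals $1$ on $J/N$ and vanishes outside $(0,1/N)$. Apply Lemma 12(b) to it with $K=2^{n'}$, and scale the resulting wave so that $|B_k|\ge3d/2$ for all $k$. The function $\Theta(y)=1+\sigma(y-d)+\sigma(-y-d)$ vanishes at $0$ and equals $1$ for $|y|\ge3d/2$. Therefore,
$$
\chi(t)=\Theta\Big(\sum_kB_k\,\psi_2(t/N-k)\Big)
$$
is bounded and is computed by two layers of bounded width. When $\{t\}\in J$, it equals $1$ if $N$ divides $\lfloor t\rfloor$, and $0$ otherwise. For small $\varepsilon$, (3) gives
$$
\Gamma_\varepsilon(\chi(t),Y(t))=\sum_{j\in\mathbb Z}\psi(t-Nj),\qquad 0\le t\le2^n .
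$$

This takes $2p+1\le2D+1$ layers of bounded width. Since $n$ is arbitrary, translating the input by a multiple of $N$ covers any compact interval. The sum of $N$ consecutive integer shifts of this function is $\sum_j\psi(t-j)$. ∎

**Proof of Theorem 3.** The spline case is Proposition 8. If $\sigma$ is not a spline, Lemma 10, Lemma 11 and Theorem 13 give (P1)–(P3) with $L=2D+1\le2d-1$. Parts (b) and (c) follow from Theorems 5 and 7.

For (a), take a tooth $\psi$ that is positive on an interval of length $\frac18$ and negative on another interval of that length. Given $n$, let $G$ be the wave of Lemma 12(b) with $K=16^n$, and prescribe signs at the points $16^j$, $j=1,\dots,n$.

If $w$ ranges over a subinterval of $[0,1]$ of length at least $\frac18\,16^{-(j-1)}$, then $16^jw$ covers a complete cell $[k,k+1]$. Since $B_k\ne0$, there is a subinterval of length $\frac18\,16^{-j}$ on which $G(16^jw)$ has the prescribed sign. After $n$ steps, we find $w$ such that $t\mapsto G(wt)$ has all the prescribed signs. The width needed does not depend on $n$. ∎

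**Remark 14.** Let $\gamma=\frac{d+1}2$ and let $\sigma$ not be a spline. Starting from any NN with this activation function, Theorems 3 and 5 of López-Ureña (2024) lead, in finitely many steps, to an architecture that contains the one in Theorem 3(b). The outputs on $[0,1]^m$ do not change, and the number of steps depends neither on the target nor on the accuracy. From then on, only the weights and biases need to be modified.

## 4. Conclusions

Subdivision-based activation functions were shown to be of exactly two kinds. With splines, every architecture has finite VC dimension, and arbitrary accuracy for all continuous targets requires unlimited growth. With any other one, finitely many function-preserving operations give a universal architecture, and even one hidden layer has infinite VC dimension. The family (2) shows that an arbitrarily small change in the mask can turn the first kind into the second.

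These results concern expressiveness and say nothing about training. The constructions use very large and very precise parameters, so for non-spline schemes a generalization bound cannot be based on the number of neurons alone.

Several questions remain open. The depth $4d$ comes from the determinant in (8), and we do not know whether a depth independent of the mask is possible. We have not estimated the width in terms of the mask. Finally, the generation of first-degree polynomials is essential in (7), so the proof does not cover convergent schemes that generate only constants.
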